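\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bs}{\bar s}
\newcommand{\E}{\mathrm{E}}

\title{When Advance Sales Reduce Profits:\\ A Short Proof of the Glazer--Hassin--Nowik Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
(1) Problem definition: A monopolist offers a limited stock in two periods at one price. A Poisson number of identical consumers prefer the second period, pay a cost to visit the store, and may come early to avoid a stockout. Potential demand is high. Which price is best, and should the firm open early?

(2) Academic/Practical relevance: Glazer, Hassin and Nowik (2023) answered both questions for one unit, by a long calculation with the Lambert function. They supported the corresponding conclusions for several units numerically.

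(3) Methodology: We do not solve for the equilibrium. We use one monotonicity property, read off an elementary integral, and the fact that under high demand profit equals total surplus.

(4) Results: We give a short, self-contained proof of their single-unit theorem, with its exact prices, profits and thresholds. The optimal price never induces arrivals in both periods. Among prices that do, a higher price attracts more consumers in total. Opening early never raises the maximum profit, and lowers it exactly when the good's value exceeds a threshold. With a different proof of the monotonicity property, the argument covers any number of units, provided consumers do not observe the remaining stock.

(5) Managerial implications: Under these assumptions the firm does best by selling only in the period consumers prefer.
\end{abstract}

\section{Introduction}

Suppose a store will run out of a good if enough people come for it. A consumer can improve his chances by coming before he needs the good, but he thereby worsens the chances of those who wait. Glazer, Hassin and Nowik (2023), henceforth GHN, study this race when consumers are identical, their number is Poisson, the price is the same in both periods, and potential demand is high. For a single unit they find the profit-maximizing price. They show that it brings all arriving consumers in the same period, and that the firm never gains from the early period and may lose. Behind these results is a surprising fact: among prices at which consumers arrive in both periods, the total arrival rate rises with the price.

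This paper proves all these statements from two observations.

The first concerns the expected arrival cost per unit obtained. It is higher in the late period than in the early one, and the difference increases both with the early arrival rate and with the total arrival rate. When both periods are used, this difference must equal the penalty for buying early. A higher price lowers the early rate, so the total rate must rise.

The second observation is that under high demand consumers keep no surplus. The firm's profit is thus the value of what it sells, less arrival costs and penalties. So for a given total arrival rate the firm wants nobody to come early. The first observation shows that it can arrange this up to a critical rate, and that beyond this rate everybody comes early. It remains to maximize two concave functions and compare the results.

Section~\ref{single} gives the proof. Section~\ref{multi} extends the results to any number of units. We do not treat low demand, where the equilibrium need not be unique.

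\section{Literature}

The model and the single-unit results are due to GHN, whose proof is the only one we know. We use the numbering of their preprint dated April 2, 2023. Theorem~\ref{arrivals} below contains their Theorem~1 and Corollary~2. Theorem~\ref{price} contains their Theorems~3 and~4, and Theorem~\ref{early} contains their Corollary~5 and Theorem~6.

GHN express the arrival rates by nested Lambert functions and differentiate the sum of the rates with respect to the consumer's net value. They find the sign of this derivative by two further differentiations with respect to the penalty, with L'H\^opital's rule at the boundary. They then compare three candidate prices and check when each is feasible. One inequality in that check is supported in the preprint by a plot. In contrast, our single-unit proof uses no formula for the arrival rates and never differentiates them. The plotted inequality is a by-product (Section~\ref{dictionary}).

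Our tools are known. That a seller facing identical customers with free entry collects the whole surplus was used by Edelson and Hildebrand (1975) for queues, and by McAfee and McMillan (1987) and Levin and Smith (1994) for auctions. GHN note that consumers earn zero, and they write profit as a function of the arrival rate when only one period is used. We apply the same identity to all equilibria at once. Our uniqueness argument also follows theirs. The integral in Lemma~\ref{key} is a classical formula for the reciprocal of the logarithmic mean (see Carlson 1972). For several units we use the increasing failure rate of the Erlang distribution (see Barlow and Proschan 1975). We prove each of these facts where it is needed. What we add is the monotonicity in Lemmas~\ref{key} and~\ref{keyN}, and the reduction of the pricing problem to it.

Other work finds that a firm can gain from the fear of a shortage. In DeGraba (1995) consumers buy before they learn their valuations, and in Liu and van Ryzin (2008) rationing supports price discrimination. Neither effect is present here.

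\section{Assumptions}\label{assumptions}

The assumptions are those of GHN, with money measured in units of the arrival cost.

\begin{enumerate}
\item The firm has $N$ units, which it offers in periods 1 and 2 at the same price $p\ge0$. Unsold units carry over. The firm has no costs and maximizes its expected profit $\pi$.

\item The number of potential consumers is Poisson with mean $\lambda$. Each wants one unit. Without observing earlier sales, he chooses to arrive in period 1, to arrive in period 2, or to stay home.

\item Arriving costs $1$, and staying home yields $0$. A unit is worth $v>0$ if bought in period 2 and $v-k$ if bought in period 1, where $k>0$.

\item If more consumers are present than there are units, the units are allocated among them uniformly at random.

\item Consumers play a symmetric Nash equilibrium. The numbers arriving in the two periods are then independent Poisson variables, with means $\lambda_1$ and $\lambda_2$, where $\lambda_1+\lambda_2\le\lambda$.

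\item Potential demand is high: $\lambda\ge Nv$. This makes explicit GHN's requirement that $\lambda$ be sufficiently large.
\end{enumerate}

We describe arrivals by the early rate $x=\lambda_1$ and the \emph{total} rate $s=\lambda_1+\lambda_2$. Arrivals are \emph{all late} if $0=x<s$, \emph{mixed} if $0<x<s$, and \emph{all early} if $0<x=s$.

\section{Single unit for sale}\label{single}

Let $N=1$. Expected sales are $F(s)=1-e^{-s}$, so $\pi=pF(s)$. For $0\le x\le s$ define
\begin{equation}\label{defL}
L(x,s)=\frac{s-x}{F(s)-F(x)},\qquad L(x,x)=\frac1{F'(x)}.
\end{equation}
Thus $1/L(x,s)$ is the average of the decreasing function $F'(t)=e^{-t}$ over $[x,s]$. Hence $L$ is continuous and strictly increasing in each argument, $L(0,0)=1$, and $L(x,s)\to\infty$ as $s\to\infty$.

An early consumer obtains the good with probability $(1-e^{-x})/x=1/L(0,x)$. A late consumer obtains it with probability $e^{-x}(1-e^{-(s-x)})/(s-x)=1/L(x,s)$. So $L(0,x)$ and $L(x,s)$ are the arrival costs per unit obtained, and the expected utilities in the two periods are
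\[
u_1=-1+\frac{v-k-p}{L(0,x)},\qquad u_2=-1+\frac{v-p}{L(x,s)}.
\]

\subsection{Equilibrium behavior}

If some consumers stay home, neither period can give positive utility, and a period that is used must give zero. That is,
\begin{align}
v-k-p&\le L(0,x), &&\text{with equality if } x>0,\label{E1}\\
v-p&\le L(x,s), &&\text{with equality if } s>x.\label{E2}
\end{align}

\begin{lemma}\label{unique}
For every real $p$, conditions \eqref{E1}--\eqref{E2} have exactly one solution $(x,s)$. While $x$ is positive, it strictly decreases with $p$. For $p\ge0$ this solution is the unique equilibrium.
\end{lemma}

\begin{proof}
Since $L$ increases continuously and without bound in its second argument, \eqref{E1} determines $x$, with the stated monotonicity, and then \eqref{E2} determines $s$.

Let $p\ge0$. Whenever the arriving consumers have non-negative utility, their expected arrival costs are at most the expected value of the sales, so $s\le vF(s)<Nv\le\lambda$. Hence in any equilibrium some consumers stay home, and \eqref{E1}--\eqref{E2} hold. Conversely, the solution of \eqref{E1}--\eqref{E2} satisfies $s<\lambda$, so it is feasible and is an equilibrium.
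\end{proof}

It is convenient to allow all real prices, and to call the solution of \eqref{E1}--\eqref{E2} the equilibrium induced by $p$. This is harmless, because the optimal prices we find have positive profits and are therefore positive.

\subsection{Equilibrium arrival rates}

The extra arrival cost per unit that comes from waiting is
\[
H(x,s)=L(x,s)-L(0,x).
\]

\begin{lemma}\label{key}
On $0\le x\le s$, the function $H(x,s)$ is strictly increasing in each argument.
\end{lemma}

\begin{proof}
By partial fractions (or directly, if $x=s$),
\[
L(x,s)=\int_0^\infty\frac{dt}{(t+e^{-x})(t+e^{-s})}.
\]
Therefore
\[
H(x,s)=\int_0^\infty\frac1{t+e^{-x}}\left(\frac1{t+e^{-s}}-\frac1{t+1}\right)dt.
\]
The first factor is positive and strictly increases with $x$. The second is positive for $s>0$ and strictly increases with $s$.
\end{proof}

\begin{theorem}\label{arrivals}
Among the prices $p\ge0$ that induce mixed arrivals, the total arrival rate $\lambda_1+\lambda_2$ and the profit $\pi$ strictly increase with $p$.
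\end{theorem}

\begin{proof}
With mixed arrivals, \eqref{E1} and \eqref{E2} are equalities. Subtracting gives $H(x,s)=k$. A higher price lowers $x$, so by Lemma~\ref{key} it raises $s$. Hence it also raises $pF(s)$.
\end{proof}

\subsection{Profit maximization}

Write $\Phi_z(s)=zF(s)-s$. This is the total surplus when the good is worth $z$ and consumers arrive at rate $s$.

\begin{lemma}\label{surplus}
In every equilibrium, $\pi=\Phi_v(s)-kF(x)$.
\end{lemma}

\begin{proof}
By \eqref{E1}, $(v-k-p)F(x)=x$. By \eqref{E2}, $(v-p)(F(s)-F(x))=s-x$. (For an unused period the equation reads $0=0$.) Add the two equations.
\end{proof}

Define the critical rate $\bs>0$ by
\[
L(0,\bs)=k+1,\qquad\text{or equivalently}\qquad H(0,\bs)=k.
\]

\begin{lemma}\label{rates}
\begin{enumerate}
\item[(a)] If $0<s\le\bs$, the price $v-L(0,s)$ induces all-late arrivals at rate $s$.
\item[(b)] If $s>\bs$, the price $v-k-L(0,s)$ induces all-early arrivals at rate $s$.
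\item[(c)] Every equilibrium with $s>\bs$ is all early.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), with $x=0$, condition \eqref{E2} is an equality and \eqref{E1} reads $L(0,s)\le k+1$, which holds. In (b), with $x=s$, condition \eqref{E1} is an equality and \eqref{E2} reads $k\le H(s,s)$, which holds because $H(s,s)>H(0,\bs)$. For (c), suppose $s>x$. Then \eqref{E2} is an equality, and \eqref{E1} gives $H(x,s)\le k$. Hence $H(0,s)\le k$, so $s\le\bs$.
\end{proof}

For $z>1$, the ratio $(z-1)/\ln z=\int_0^1z^t\,dt$ is smaller than $z$, and it increases strictly and continuously from $1$ to $\infty$. So there is a unique $v_f>k+1$ with
\[
\frac{v_f-k-1}{\ln(v_f-k)}=e^{\bs},
\]
and $v_f>k+e^{\bs}$. In GHN's notation $\bs=W+k+1$, and $v_f$ is their $v_f$ (see Section~\ref{dictionary}).

\begin{theorem}\label{price}
Let $N=1$. The optimal price $p^*$, the maximum profit $\pi^*$, and the induced arrival rates are as follows.
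\begin{enumerate}
\item If $v\le1$, nobody arrives at any price $p\ge0$, and $\pi^*=0$.
\item If $1<v\le e^{\bs}$, then $(\lambda_1,\lambda_2)=(0,\ln v)$,
\[
p^*=v-\frac{\ln v}{1-1/v},\qquad \pi^*=v-1-\ln v.
\]
\item If $e^{\bs}<v\le v_f$, then $(\lambda_1,\lambda_2)=(0,\bs)$,
\[
p^*=v-k-1,\qquad \pi^*=(v-k-1)(1-e^{-\bs}).
\]
\item If $v>v_f$, then $(\lambda_1,\lambda_2)=(\ln(v-k),0)$,
\[
p^*=v-k-\frac{\ln(v-k)}{1-1/(v-k)},\qquad \pi^*=v-k-1-\ln(v-k).
\]
\end{enumerate}
For $v>1$ the optimal price is unique, except at $v=v_f$, where the optimal prices are those of cases 3 and 4. In particular, no optimal price induces mixed arrivals.
\end{theorem}

\begin{proof}
If $v\le1$ and $p\ge0$, then $x=s=0$ solves \eqref{E1}--\eqref{E2}. So let $v>1$. For $z>1$ the function $\Phi_z$ is strictly concave, with maximum $z-1-\ln z$ at $s=\ln z$.

By Lemmas~\ref{surplus} and~\ref{rates}(a), the unique best equilibrium with $s\le\bs$ is all late, with $s=\min\{\ln v,\bs\}$. By Lemmas~\ref{surplus} and~\ref{rates}(c), an equilibrium with $s>\bs$ earns $\Phi_{v-k}(s)$.

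If $v\le e^{\bs}$, then $\Phi_{v-k}(s)<\Phi_v(s)\le\Phi_v(\ln v)$ for $s>\bs$. This gives case 2.

Now let $v>e^{\bs}$, and put $z=v-k$. Since $e^{\bs}=L(\bs,\bs)>L(0,\bs)=k+1$, we have $z>1$. The best equilibrium with $s\le\bs$ has price $v-L(0,\bs)=z-1$ and earns $\pi_3=(z-1)(1-e^{-\bs})$. An equilibrium with $s>\bs$ earns at most $\pi_4=z-1-\ln z$, with equality only if $s=\ln z$. The difference
\begin{equation}\label{diff}
\pi_4-\pi_3=(z-1)e^{-\bs}-\ln z
\end{equation}
has the sign of $(z-1)/\ln z-e^{\bs}$, which is the sign of $v-v_f$. For $v<v_f$ this gives case 3. For $v\ge v_f$ we have $z>e^{\bs}$, so by Lemma~\ref{rates}(b) the price $z-L(0,\ln z)$ earns $\pi_4$. This gives case 4 and the tie at $v_f$.
\end{proof}

In case 3 the profit is $\Phi_v(\bs)$, where $\bs<\ln v$ and $\bs$ increases with $k$. So within this case a larger penalty raises the maximum profit. For example, with $v=10$ it is about $6.37$ at $k=1$ and $6.58$ at $k=1.2$. This differs from a numerical remark in Section~5.5 of GHN, on which their theorems do not depend.

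\subsection{Opening early never raises the firm's profit}

\begin{theorem}\label{early}
Let $N=1$ and $v>1$. A firm that sells only in period 2 has maximum profit $v-1-\ln v$. A firm that sells in both periods has the same maximum profit if $v\le e^{\bs}$, and a strictly smaller one if $v>e^{\bs}$. If $v\le1$, both firms earn zero.
\end{theorem}

\begin{proof}
With period 1 closed, $x=0$ and only \eqref{E2} applies. If $v\le1$ nobody arrives. Otherwise profit is $\Phi_v(s)$, and the price $v-L(0,\ln v)$ attains its maximum. With both periods open, Lemma~\ref{surplus} gives $\pi\le\Phi_v(\ln v)$, with equality only at $(x,s)=(0,\ln v)$. By Lemma~\ref{rates}, some price induces this pair if and only if $\ln v\le\bs$. Finally, the maximum $\pi^*$ is attained, by Theorem~\ref{price}.
\end{proof}

This completes the proof of the single-unit results.

\section{Multiple units for sale}\label{multi}

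Now let $N\ge1$ be arbitrary, and let $X_t$ be Poisson with mean $t$. Expected sales at arrival rate $t$, and their derivative, are
\[
F(t)=\E\min\{X_t,N\},\qquad f(t)=F'(t)=\Pr(X_t\le N-1).
\]
Since $f'(t)=-\Pr(X_t=N-1)$, the function $f$ strictly decreases from $1$ to $0$, while $F$ increases from $0$ to $N$. Define $L$, $H$, $\Phi_z$ and $\bs$ as before, with this $F$. The properties of $L$ listed after \eqref{defL} still hold.

A consumer who competes for $j$ units with $X_y$ others, $y>0$, obtains one with probability
\[
\E\,\frac{\min\{X_y+1,j\}}{X_y+1}=\frac{\E\min\{X_y,j\}}{y}.
\]
Averaging over the stock, his chance in a period is that period's expected sales divided by its arrival rate. Expected sales are $F(x)$ in period 1 and $F(s)-F(x)$ in period 2. If nobody else comes in his period, his chances are $1$ and $f(x)$ respectively. So the chances are again $1/L(0,x)$ and $1/L(x,s)$, and the proofs of Lemmas~\ref{unique} and~\ref{surplus} apply unchanged. Lemma~\ref{key} needs a new proof.

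\begin{lemma}\label{keyN}
For every $N$, the function $H(x,s)$ is strictly increasing in each argument on $0\le x\le s$.
\end{lemma}

For $z>1$, let $\sigma(z)$ solve $f(\sigma)=1/z$. It is the maximizer of the strictly concave function $\Phi_z$. Let $M(z)=\Phi_z(\sigma(z))$.

\begin{theorem}\label{Nunits}
Under the assumptions of Section~\ref{assumptions}, Theorem~\ref{arrivals} holds for every $N$. There is a unique $v_f>k+1$ with $M(v_f-k)=(v_f-k-1)F(\bs)$, and it exceeds $k+1/f(\bs)$. If $v\le1$ nobody arrives at any price $p\ge0$. For $v>1$ the optimum is
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|}
\hline
\text{Value} & p^* & (\lambda_1,\lambda_2) & \pi^*\\
\hline
1<v\le1/f(\bs) & v-L(0,\sigma(v)) & (0,\sigma(v)) & M(v)\\
1/f(\bs)<v\le v_f & v-k-1 & (0,\bs) & (v-k-1)F(\bs)\\
v>v_f & v-k-L(0,\sigma(v-k)) & (\sigma(v-k),0) & M(v-k)\\
\hline
\end{array}
\]
The optimal price is unique, except that the last two rows tie at $v=v_f$. It never induces mixed arrivals. Selling only in period 2 yields the maximum profit $M(v)$, which equals $\pi^*$ in the first row and strictly exceeds it in the other two.
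\end{theorem}

Lemma~\ref{keyN} and Theorem~\ref{Nunits} are proved in the Appendix (Sections~\ref{pkeyN} and~\ref{pNunits}).

\section{Conclusion}

With identical consumers, one price, and high demand, the firm bears the full cost of early purchases. It can keep all arrivals late only up to the rate $\bs$. If the rate it would choose when selling only late is at most $\bs$, the early period does no harm. Otherwise the firm must either hold arrivals down to $\bs$ or let everybody come early, and both choices reduce its profit. The argument is the same for one unit and for many.

High demand is used in an essential way. If all potential consumers arrive they may keep some surplus, and Lemma~\ref{surplus} can then fail.

\section{Appendix}

\subsection{Agreement with the notation of GHN}\label{dictionary}

Let $N=1$. GHN define $W$ as the solution of $We^W=-(k+1)e^{-(k+1)}$ with $W\ge-1$. The definition of $\bs$ says that the number $w=\bs-k-1$ equals $-(k+1)e^{-\bs}$. Hence $we^w=-(k+1)e^{-(k+1)}$. Also $w>-1$, because $e^{\bs}>k+1$. Thus $\bs=W+k+1$.

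It follows that \eqref{diff} equals $\left(1-\frac{v}{k+1}\right)W-\ln(v-k)$. GHN define $v_f$ as the larger root of this function. Its only root above $k+1$ is our $v_f$, so the definitions agree. GHN include $v=1$ in case 2, whose formulas then give $p^*=\pi^*=0$ by continuity, in agreement with our case 1.

Their Region 3 is the set of prices with mixed arrivals. Indeed, by Lemma~\ref{key}, $H(x,x)=e^x-x/(1-e^{-x})$ strictly increases from $0$ to $\infty$. Let $H(a,a)=k$; then $e^a$ is their border $v(k)$. By \eqref{E1}, $x>0$ if and only if $v-p>k+1$, and then $v-p=k+L(0,x)$. In that case, by \eqref{E2}, $s>x$ if and only if $H(x,x)<k$. This is equivalent to $x<a$, and so to $v-p<k+L(0,a)=e^a$. Thus arrivals are mixed exactly when $k+1<v-p<v(k)$.

Lastly, $H(0,a)<H(a,a)=H(0,\bs)$ gives $a<\bs$. This is the plotted inequality $v(k)<e^{W+k+1}$.

\subsection{Proof of Lemma~\ref{keyN}}\label{pkeyN}

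Monotonicity in $s$ follows from that of $L$. By continuity, it suffices to show that $\partial H/\partial x>0$ for $0<x<s$. For $t>0$,
\[
-\frac{f'(t)}{f(t)}=\left(\sum_{j=0}^{N-1}\frac{(N-1)!}{j!}\,t^{\,j-N+1}\right)^{-1}
\]
is positive and non-decreasing, so $\ln f$ is concave. Put $r=-f'(x)/f(x)>0$. Then
\[
f(t)\le f(x)e^{-r(t-x)}\qquad\text{for all } t\ge0.
\]
Extend $L$ by symmetry, $L(x,y)=L(y,x)$. Take $y\ge0$ with $y\ne x$, and put $d=r(y-x)$. Averaging the last inequality over $t$ between $x$ and $y$ gives
\[
f(x)L(x,y)\ge\frac{d}{1-e^{-d}}=\frac d2+\frac d2\coth\frac d2\ge\frac d2+1.
\]
By \eqref{defL},
\[
\frac{\partial}{\partial x}\ln L(x,y)=\frac{f(x)L(x,y)-1}{y-x}.
\]
This is therefore at least $r/2$ for $y=s$, and at most $r/2$ for $y=0$. Hence
\[
\frac{\partial H}{\partial x}\ge\frac r2\bigl(L(x,s)-L(0,x)\bigr)>0.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{Nunits}}\label{pNunits}

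Given Lemma~\ref{keyN}, the proofs of Theorem~\ref{arrivals} and Lemma~\ref{rates} apply unchanged. In the proofs of Theorems~\ref{price} and~\ref{early}, replace the maximizer $\ln z$ by $\sigma(z)$, the maximum $z-1-\ln z$ by $M(z)$, the quantity $1-e^{-\bs}$ by $F(\bs)$, and the threshold $e^{\bs}$ by $L(\bs,\bs)=1/f(\bs)$. Only the definition of $v_f$ and the comparison \eqref{diff} need a further argument. With $z=v-k>1$, the comparison becomes
\[
\pi_4-\pi_3=M(z)-(z-1)F(\bs).
\]
We have $M(z)\to0$ as $z\downarrow1$. Also $M'(z)=F(\sigma(z))$, because $zf(\sigma(z))=1$. So $M(z)/(z-1)$ is the average over $(1,z]$ of $F\circ\sigma$, a function that strictly increases from $0$ to $N$. This average also strictly increases from $0$ to $N$, and it is smaller than $F(\sigma(z))$.

Since $0<F(\bs)<N$, the threshold $v_f$ exists and is unique, and $\pi_4-\pi_3$ has the sign of $v-v_f$. If $v\ge v_f$, then
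\[
F(\sigma(z))>\frac{M(z)}{z-1}\ge F(\bs).
\]
Thus $\sigma(z)>\bs$, that is, $z>1/f(\bs)$, and $\pi_4$ is attained by Lemma~\ref{rates}(b). Taking $v=v_f$ gives $v_f>k+1/f(\bs)$.\hfill$\square$

\section{Notation}

\begin{center}
\begin{tabular}{|l|l|}
\hline
$v,\ k,\ p$ & Value, early-purchase penalty and price, in units of the arrival cost\\
$x,\ s$ & Early arrival rate $\lambda_1$ and total arrival rate $\lambda_1+\lambda_2$\\
$F,\ f$ & Expected sales as a function of the arrival rate, and its derivative\\
$L(0,x),\ L(x,s)$ & Arrival cost per unit obtained in periods 1 and 2\\
$H(x,s)$ & $L(x,s)-L(0,x)$\\
$\Phi_z(s)$ & $zF(s)-s$, with maximizer $\sigma(z)$ and maximum $M(z)$\\
$\bs$ & Largest rate of all-late arrivals when both periods are open\\
$v_f$ & Value above which the optimal price induces all-early arrivals\\
\hline
\end{tabular}
\end{center}

\section*{References}

\begin{description}
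\item Barlow, R. E., and F. Proschan (1975). \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston.

\item Carlson, B. C. (1972). The logarithmic mean. \emph{American Mathematical Monthly} 79, 615--618.

\item DeGraba, P. (1995). Buying frenzies and seller-induced excess demand. \emph{RAND Journal of Economics} 26, 331--342.

\item Edelson, N. M., and D. K. Hildebrand (1975). Congestion tolls for Poisson queuing processes. \emph{Econometrica} 43, 81--92.

\item Glazer, A., R. Hassin, and I. Nowik (2023). How advance sales can reduce profits: When to buy, when to sell, and what price to charge. \emph{Manufacturing \& Service Operations Management} 25, 1730--1747. Preprint arXiv:1912.02869, first posted December 2019.

\item Levin, D., and J. L. Smith (1994). Equilibrium in auctions with entry. \emph{American Economic Review} 84, 585--599.

\item Liu, Q., and G. J. van Ryzin (2008). Strategic capacity rationing to induce early purchases. \emph{Management Science} 54, 1115--1131.

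\item McAfee, R. P., and J. McMillan (1987). Auctions with entry. \emph{Economics Letters} 23, 343--347.
\end{description}

\end{document}
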